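# Stable Pascal Matrix Algorithms Below $n\log n$, and a Componentwise Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potter and Duraiswami gave an $O(n\log^2 n)$ algorithm for multiplying by the normalized Pascal matrix and asked whether a stable $O(n\log n)$ algorithm exists. We study this question for linear circuits with precomputed complex constants, in the usual relative-error model of rounding. We construct an exact circuit of size $O(n\log n)$ whose error in the 2-norm is $O(u\log^3 n)\|\mathbf x\|_2$. The circuit does not depend on the unit roundoff $u$. It also tolerates very unstable Fourier transforms as subroutines. Recent Fourier circuits therefore imply that size $O(n\log n/\sqrt{\log\log n})$ is possible with the same error bound. If a truncation error $n^{-c}$ is allowed, for fixed $c$, the size drops to $O(n)$. Neither of the last two bounds is possible under componentwise stability. In particular, an exact circuit with any finite componentwise error bound needs $\frac12 n\log_2 n-O(n)$ additions.

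## 1. Introduction

This paper concerns the cost of numerical stability in Pascal matrix multiplication. Potter and Duraiswami [1] found a recursive $O(n\log^2 n)$ algorithm which is stable in experiments. They showed numerically that the older $O(n\log n)$ Toeplitz algorithm is not, and they left open whether stability and $O(n\log n)$ cost can be had together.

For normwise stability, the sense in which the fast Fourier transform (FFT) is stable, we show that they can, and that $n\log n$ is not the limit. Our main result splits the normalized Pascal matrix, or any Bernstein matrix with a fixed parameter, into two terms. One is cheap and stable. The other is computed by unstable methods, but is multiplied by constants so small that its rounding errors do not matter. We then prove that componentwise stability, which De Casteljau's algorithm has, cannot be obtained so cheaply. The operation counts are as follows.

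| | Normwise stable | Componentwise stable |
|---|---|---|
| Exact in exact arithmetic | $O(n\log n/\sqrt{\log\log n})$ | $\ge \frac12 n\log_2 n-3n$ |
| Accuracy $2^{-p}$ | $O(n\log(2+p/\log n))$ | $\ge\frac12 n\log_2\min(n,p)-3n$ |

All four bounds concern linear circuits. These are fixed sequences of additions and multiplications by constants, like the matrix-vector algorithms of [1]. We do not count the work of preparing the constants, and we assume that no underflow or overflow occurs. The exact $O(n\log n)$ circuit and the approximate circuits are explicit. The exact circuit below $n\log n$ is an existence result, and it rests on two cited theorems.

Section 2 sets up the model, and Section 3 reviews earlier algorithms and the ideas we borrow. Section 4 contains the construction and Section 5 the lower bound. Section 6 treats the other Pascal matrices and Bézier subdivision.

## 2. Notation

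Indices start at zero, $\log$ is to base 2, and $\|\cdot\|$ is the 2-norm. For $0<t<1$, the $n\times n$ lower triangular Pascal, Bernstein and normalized Pascal matrices are given by:
$$(\mathbf P_n)_{ij}=\binom ij,\qquad (\mathcal B^{(t)}_n)_{ij}=\binom ij t^j(1-t)^{i-j},\qquad \mathbf Q_n=\mathcal B_n^{(1/2)}.$$
The rows of $\mathcal B_n^{(t)}$ sum to 1 and its columns to at most $1/t$, so $\|\mathcal B_n^{(t)}\|\le t^{-1/2}$. As in [1], $\mathbf D^{(\delta)}=\operatorname{diag}(\delta^k)$ and $\mathbf W=\mathbf D^{(-1)}$. The unitary Fourier matrix is $\mathbf F_m=m^{-1/2}(e^{2\pi \mathrm i kj/m})_{k,j}$.

**Definition 1.** A *circuit* is a directed acyclic graph with complex edge weights and at most two edges entering each vertex. Some sources are designated as inputs and some sinks as outputs. Each vertex other than an input computes the weighted sum of its predecessors. The *size* is the number of edges, and an *addition* is a vertex with two entering edges.

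A circuit computes the matrix $\mathbf M$ with $\mathbf M_{ij}=\sum_\pi w(\pi)$. Here $\pi$ runs over the paths from input $j$ to output $i$, and $w(\pi)$ is the product of the weights along $\pi$.

**Definition 2.** A *$u$-rounding* of a circuit multiplies each weight by its own factor $1+\delta_e$, where $|\delta_e|\le u$. We write $\hat{\mathbf M}$ for the resulting matrix. For $K\ge1$, the circuit is *$K$-stable* if $\|\hat{\mathbf M}-\mathbf M\|\le Ku$ for every $u\le 1/K$ and every $u$-rounding.

Floating point evaluation, including the rounding of stored constants, is a $u$-rounding with $u$ a constant multiple of the unit roundoff [2, Chapters 2–3]. To keep track of unstable circuits we use a cruder quantity.

**Definition 3.** The *growth* of a circuit is $\Gamma=\sum_\pi 2^{|\pi|}|w(\pi)|$, summed over all input-output paths, where $|\pi|$ is the number of edges of $\pi$.

**Lemma 4.** (a) A circuit of growth $\Gamma$ satisfies $\|\mathbf M\|\le\Gamma$, and $\|\hat{\mathbf M}-\mathbf M\|\le u\Gamma$ for $u\le1$.

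(b) Suppose a circuit has depth $d$, and let $\mathbf M^{\rm abs}$ be its matrix after each weight is replaced by its modulus. Then $\|\hat{\mathbf M}-\mathbf M\|\le 2du\|\mathbf M^{\rm abs}\|$ for $du\le 1$.

*Proof.* Rounding changes $w(\pi)$ by at most $((1+u)^{|\pi|}-1)|w(\pi)|$. The first factor is at most $u2^{|\pi|}$ by convexity, and at most $2du$ in case (b). ∎

Every circuit that we construct also has at most two edges leaving each vertex. Reversing the edges then gives a circuit for the transpose with the same size, growth and stability. We use the following elementary facts without further comment.

- Under composition, sizes add and growth is submultiplicative. Also $\|\hat{\mathbf M}_1\hat{\mathbf M}_2-\mathbf M_1\mathbf M_2\|\le\|\hat{\mathbf M}_1-\mathbf M_1\|\|\hat{\mathbf M}_2\|+\|\mathbf M_1\|\|\hat{\mathbf M}_2-\mathbf M_2\|$.
- To add $q$ circuits, we copy inputs and sum outputs along balanced binary trees. The extra size is linear in the total number of their inputs and outputs. The growth is $O(q^2)$ times the sum of their growths. Rounding the trees multiplies each summand on both sides by diagonal matrices $\mathbf I+O(u\log 2q)$.
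- With such trees, a matrix of order at most $N$ with $z$ nonzero entries has a *direct* circuit of size $O(z)$ and depth $O(\log N)$.
- Passing to a submatrix does not increase size, growth or error.
- A circuit with at most $N$ inputs, depth $O(\log N)$ and bounded weights has growth $N^{O(1)}$.

**Definition 5.** A *$(\mu,G)$-family up to $n$* consists of one circuit for $\mathbf F_m$ for each power of two $m\le n$. Each has size at most $\mu m$, growth at most $G$, and at most two edges leaving any vertex. We take $\mu,G\ge1$.

The radix-2 FFT is a product of $\log m$ unitary layers whose absolute values have norm $\sqrt2$. It is therefore $O(\log 2m)$-stable, and it gives a family with $\mu=O(\log n)$ and $G=n^{O(1)}$.

## 3. Prior Art

### 3.1. Algorithms for Pascal Matrices

De Casteljau's algorithm costs $O(n^2)$. Its weights are positive, so it satisfies the componentwise bound $|\hat{\mathbf M}-\mathbf M|\le O(nu)|\mathbf M|$ when $nu\le1$.

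Writing $\binom ij=i!\cdot\frac1{(i-j)!}\cdot\frac1{j!}$ reduces the product to one convolution [3], but this is exponentially unstable. Rescaling helps only for small $n$. Woźny and Chudy [4] recently reached $n\approx50$ in double precision, and left a multiscale version for future work. The recursion of [1] is the fastest exact algorithm we know of that is reported to be stable.

Other fast methods adapt to the accuracy required. Fast Taylor shifts can be run with a number of extra bits that grows at least linearly in $n$ [5]. Alternatively, polynomial evaluation can be transformed into a Cauchy matrix product and approximated by the fast multipole method [6, 7]. This uses full-length FFTs, and its cost grows with the number of digits.

We start from the same transformation, but we retain the remainder of the multipole expansion and evaluate it. Several other ingredients are standard:

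- multiplying by a window and later dividing by it [8];
- the chirp identity [9];
- the factorization of a Cauchy matrix into Vandermonde and Hankel matrices [10];
- decimation by powers of a box filter [11].

What is new is the balance in Section 4.3, which makes the instability harmless at a total cost of $O(1)$ full-length transforms.

### 3.2. Fourier Circuits and Lower Bounds

Fourier circuits of size $o(m\log m)$ were found in 2026 [12]. We use the following bound. It is due to Alman, and also follows from Theorem 14.2 of Ye [13], whose Section 14.3 gives the history.

**Theorem 6.** For every $m\ge2$, $\mathbf F_m$ is a product of complex matrices with $O(m\sqrt{\log m})$ nonzero entries in total.

This theorem says nothing about the magnitude of the entries or about stability. We control the magnitudes with the following fact [14].

**Theorem 7.** Consider a polynomial in $v$ variables, of degree at most $d\ge2$, whose coefficients are integers of at most $\ell$ bits. If it has a real zero, then it has one of norm at most $2^{\ell d^{O(v)}}$.

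The idea that stability can force a complexity lower bound is due to Miller [15], who applied it to matrix multiplication. The counting step in our lower bound is a circuit form of the information transfer method of Pătraşcu and Demaine [16], which Clifford and Jalsenius [17] applied to online convolution.

## 4. Normwise Stable Algorithms

In this section $t\in(0,1)$ is fixed, $\gamma=t(1-t)$, and implied constants may depend on $t$. In Sections 4.1–4.4, $N$ is a sufficiently large power of two and a $(\mu,G)$-family up to $N$ is given.

Column $i$ of $(\mathcal B_N^{(t)})^\top$ lists the coefficients of $(1-t+tz)^i$. Let $\mathbf L_N$ consist of the columns $N/2\le i<N$. It sends a polynomial $q$ of degree less than $N/2$ to the coefficients in $z$ of $y^{N/2}q(y)$, where $y=1-t+tz$. We first construct circuits for $\mathbf L_N$.

### 4.1. A Weighted Cauchy Matrix

We index frequencies by $-N/2\le k,l<N/2$, modulo $N$, and put:
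$$z_k=e^{2\pi\mathrm ik/N},\qquad \rho=1+\frac1N,\qquad \xi_k=\rho z_k,\qquad y_l=1-t+tz_l,\qquad \mathbf C_{lk}=\frac1{N(\xi_k-y_l)}.$$

**Lemma 8.** A disc of radius $d\ge1/N$ contains at most $2Nd$ of the $\xi_k$. The $i$th nearest $\xi_k$ to any $y_l$ is at distance at least $i/(2N)$. Moreover, $\|\,|\mathbf C|\,\|=O(\log N)$.

*Proof.* Two nodes $\xi_k$ whose indices have cyclic distance $\Delta$ are at least $4\Delta/N$ apart. The disc thus contains at most $1+Nd\le2Nd$ of them. In the same way it contains at most $2Nd/t$ of the $y_l$. Since $|y_l|\le1$, we always have $|\xi_k-y_l|\ge1/N$, and the second claim follows. Hence the row sums of $|\mathbf C|$ are at most $\sum_{i\le N}2/i$. Likewise the column sums are at most $\sum_{i\le N}2/(ti)$. ∎

**Lemma 9.** There are numbers $\alpha_l,\beta_k$ with $|\alpha_l|\le2e^{-\gamma l^2/N}$ and $|\beta_k|\le2e^{-\gamma k^2/N}$ such that:
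$$\mathbf L_N=\mathbf F_N^*\,\mathbf A\,\mathbf F_N\begin{pmatrix}\mathbf D^{(\rho)}_{N/2}\\ \mathbf 0\end{pmatrix},\qquad \mathbf A=\operatorname{diag}(\alpha)\,\mathbf C\operatorname{diag}(\beta).$$

*Proof.* Let $\tau=(1-t)/2$ and $\chi(y)=(1-\tau+\tau y)^{N/2}$. The polynomial $\chi q$ has degree less than $N$. Lagrange interpolation at the $\xi_k$ gives:
$$\chi(y)q(y)=\bigl(1-(y/\rho)^N\bigr)\sum_k\frac{\xi_k\chi(\xi_k)q(\xi_k)}{N(\xi_k-y)}.$$
Thus $y_l^{N/2}q(y_l)=\sum_k\mathbf A_{lk}q(\xi_k)$, which is the stated factorization, if we take:
$$\alpha_l=\bigl(1-(y_l/\rho)^N\bigr)\frac{y_l^{N/2}}{\chi(y_l)},\qquad \beta_k=\xi_k\chi(\xi_k).$$

Write $\sigma_k=\sin^2(\pi k/N)\ge4k^2/N^2$. For real $a,a'$ we have $|a+a'z_k|^2=(a+a')^2-4aa'\sigma_k$. It follows that:
$$|y_l|^2=1-4\gamma\sigma_l,\qquad |1-\tau+\tau y_l|^2\ge1-2\gamma\sigma_l\ge\tfrac12,\qquad |1-\tau+\tau\xi_k|^2\le1+\tfrac2N-\gamma\sigma_k.$$
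In particular $\chi(y_l)\neq0$. The ratio of the first two quantities is at most $1-2\gamma\sigma_l$, so $|\alpha_l|\le2e^{-\gamma\sigma_lN/2}$. The third bound gives $|\beta_k|\le\rho e^{1/2}e^{-\gamma\sigma_kN/4}$, and $\rho e^{1/2}\le2$ for $N\ge8$. ∎

### 4.2. Unstable Algorithms for Small Tiles

A *tile of side $\nu$* is a submatrix with at most $\nu$ consecutive rows and at most $\nu$ consecutive columns. The next lemma shows that tiles can be multiplied quickly if we accept growth exponential in their side.

**Lemma 10.** Let $1\le\nu\le N/4$.

(a) If $|a|,|d|\le\Lambda$ and $\Lambda\ge1$, the Vandermonde matrix $((a+dz_l)^j)_{0\le l,j<\nu}$ has a circuit of size $O(\mu\nu)$ and growth at most $(NG)^{O(1)}(e\Lambda)^{2\nu}$.

(b) A tile of $\mathbf C$ of side $\nu$ has a circuit of size $O(\mu\nu)$ and growth at most $(NG)^{O(1)}(N/\nu)^{O(\nu)}$.

The implied constants are absolute.

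*Proof.* A Toeplitz matrix of order $\nu$ embeds in a circulant whose order is a power of two less than $4\nu$. Since $\mathbf F_m^{-1}$ is a row permutation of $\mathbf F_m$, it can be applied with two circuits of the family and a diagonal matrix. The size is $O(\mu\nu)$, and the growth is $(NG)^{O(1)}$ times the largest modulus of an entry. The same holds for Hankel matrices.

For (a), let $\omega=e^{\pi\mathrm i/N}$. The binomial theorem and the chirp identity give:
$$(a+dz_l)^j=\sum_{i\le j}\omega^{l^2}\cdot\omega^{-(l-i)^2}\cdot\frac{\omega^{i^2}(\nu d)^i}{i!}\cdot\frac{(\nu a)^{j-i}}{(j-i)!}\cdot\frac{j!}{\nu^j}.$$
This is a product of three diagonal and two Toeplitz matrices. The entries of the third and fourth factors are at most $(e\Lambda)^\nu$ in modulus. The others are at most 1.

For (b), we may assume that the tile is $\nu\times\nu$. Let $f(y)=\prod_k(y-\xi_k)=\sum_jf_jy^j$, where $k$ runs over its columns. Expanding $(f(y_l)-f(\xi_k))/(y_l-\xi_k)$ gives:
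$$\frac1{y_l-\xi_k}=\frac1{f(y_l)}\sum_{i,j<\nu}y_l^{\,i}\,f_{i+j+1}\,\xi_k^{\,j}.$$
The factors are a diagonal matrix, a Hankel matrix, and two matrices from (a) with $\Lambda=2$, one of them transposed. We have $|f_j|\le3^\nu$. By Lemma 8, $|f(y_l)|\ge\nu!/(2N)^\nu\ge(\nu/(2eN))^\nu$. ∎

### 4.3. Splitting the Cauchy Matrix

At frequencies near $m$, the weights of Lemma 9 are about $e^{-\gamma m^2/N}$. This roughly pays for tiles of side $m^2/N$. Plain tiling would then cost at least about $\mu N$ for each of logarithmically many scales $m$, which is no better than [1]. We use one Taylor expansion, with its exact remainder, to make these costs summable.

Let $H$ be the largest power of two with $H^7\le N$. For $h=1,2,4,\dots,H$, let $I_h$ be the set of integers in $[-N/(2h^3),N/(2h^3))$. Put $\eta=\gamma/512$.

**Lemma 11.** There is a splitting $\mathbf A=\mathbf A_0+\mathbf A_1$, independent of the family, with the following properties.

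(a) $\mathbf A_0$ is supported on $I_H\times I_H$ and has norm $O(\log N)$. It has an $O(\log^2N)$-stable circuit of size $O(N)$ and growth $N^{O(1)}$.

(b) $\mathbf A_1$ has a circuit of size $O(\mu N)$ and growth at most $(NG)^{O(1)}e^{-\eta N^{1/7}}$.

*Proof.* Fix $h$, and define four powers of two:
$$b=N/h^6\ge N^{1/7},\qquad r=hb,\qquad s=h^2b,\qquad m=h^3b=|I_h|.$$
Let $\mathbf C_h$ be the restriction of $\mathbf C$ to $I_h\times I_h$.

*Step 1: the expansion.* Cut the rows of $\mathbf C_h$ into $h$ intervals $J$ of length $s$. For each $J$, let $c$ be one of the nodes $y_l$ with $l\in J$. With $R=2\pi s/N=2\pi/h^4$, we have $|y_l-c|\le R$ for all $l\in J$.

Call $k\in I_h$ *far* from $J$ if $|\xi_k-c|\ge2R$, and *near* otherwise. A disc cuts a circle in an arc, so each of these two sets is a union of at most two intervals. By Lemma 8 there are $O(s)$ near indices. For far $k$ we use the identity:
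$$\mathbf C_{lk}=\sum_{j<r}\underbrace{\Bigl(\frac{y_l-c}R\Bigr)^j}_{(\mathbf U_J)_{lj}}\ \underbrace{\frac{R^j}{N(\xi_k-c)^{j+1}}}_{(\mathbf Z_J)_{jk}}\;+\;\Bigl(\frac{y_l-c}R\Bigr)^r\,\mathbf C_{lk}\,\Bigl(\frac R{\xi_k-c}\Bigr)^r.\tag{1}$$

Write $\mathbf C_h=\mathbf X_h+\mathbf Y_h$, where $\mathbf Y_h$ collects the last terms of (1). Then $\mathbf X_h$ consists of the near blocks and the products $\mathbf U_J\mathbf Z_J$. The total number of entries in the near blocks, the $\mathbf U_J$ and the $\mathbf Z_J$ is:
$$O\bigl(h(s^2+sr+rm)\bigr)=O(Nb/h).\tag{2}$$
The matrix $\mathbf Y_h$ has $m^2=Nb$ entries.

*Step 2: the tiles.* A tile of $\mathbf U_J$ is a matrix from Lemma 10(a), or a submatrix of one, with $\Lambda=h^4$ and with its rows scaled by numbers of modulus at most 1. The same holds for a tile of $\mathbf Z_J^\top$ after its columns are reversed. Indeed, for $j_1\le j<j_1+\nu$:
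$$(\mathbf Z_J)_{jk}=\frac1{NR}\Bigl(\frac R{\xi_k-c}\Bigr)^{j_1+\nu}\Bigl(\frac{\xi_k-c}R\Bigr)^{j_1+\nu-1-j}.$$

For $B\in\{b,r\}$ let $\nu_B=\lfloor\kappa B/\log 2h\rfloor$, where $\kappa\le1/4$ is a constant chosen below. For large $N$ we have $\nu_B\ge\kappa B/(2\log2h)\ge1$, and so $N/\nu_B\le2h^7/\kappa$. By Lemma 10, any tile of side $\nu_B$ in $\mathbf C$, $\mathbf U_J$ or $\mathbf Z_J$ has growth at most:
$$(NG)^{O(1)}(2h/\kappa)^{C_0\nu_B}\le(NG)^{O(1)}\exp\bigl(C_0\kappa(1+\ln\tfrac1\kappa)B\bigr),$$
where $C_0$ is absolute. Fix $\kappa=\kappa(t)$ so that this is at most $(NG)^{O(1)}e^{\eta B}$.

Cover the matrices counted in (2) by tiles of side $\nu_b$. As $\nu_b\le r\le s\le m$, this takes $O(Nb/(h\nu_b^2))$ tiles. Cover the far blocks of $\mathbf C_h$ by $O(Nb/\nu_r^2)$ tiles of side $\nu_r$. In the last term of (1), the two diagonal factors are bounded by $1$ and $2^{-r}$, and $2^{-r}e^{\eta r}\le e^{-r/2}$. We obtain the following circuits:
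$$\begin{aligned}\mathbf X_h:&\quad\text{size }O(\mu N h^{-1}\log2h),&&\text{growth }\le(NG)^{O(1)}e^{\eta b},\\ \mathbf Y_h:&\quad\text{size }O(\mu Nh^{-1}\log2h),&&\text{growth }\le(NG)^{O(1)}e^{-r/2}.\end{aligned}\tag{3}$$

*Step 3: the stable part.* Let $\mathbf A_0=\operatorname{diag}(\alpha)\mathbf X_H\operatorname{diag}(\beta)$ on $I_H\times I_H$. For this one matrix we do not use (3). We use direct circuits for the near blocks, the $\mathbf U_J$ and the $\mathbf Z_J$. When $h=H$ we have $b/h=N/H^7<128$, so by (2) the size is $O(N)$. The depth is $O(\log N)$ and the weights are bounded. For far $k$:
$$\sum_{j<r}|(\mathbf U_J)_{lj}||(\mathbf Z_J)_{jk}|\le\frac2{N|\xi_k-c|}\le3|\mathbf C_{lk}|.$$
Hence $\mathbf A_0^{\rm abs}\le12|\mathbf C|$ entrywise. Lemmas 4(b) and 8 now give (a).

*Step 4: the rest.* The matrix $\mathbf A_1=\mathbf A-\mathbf A_0$ is the sum of $\operatorname{diag}(\alpha)\mathbf Y_H\operatorname{diag}(\beta)$ and, for each $h<H$, the restrictions of $\mathbf A$ to:
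$$(I_h\setminus I_{2h})\times I_h\qquad\text{and}\qquad I_{2h}\times(I_h\setminus I_{2h}).$$
An index outside $I_{2h}$ has modulus at least $m/16$, and $\gamma(m/16)^2/N=2\eta b$. By Lemma 9, each restriction is therefore $\mathbf D_1(\mathbf X_h+\mathbf Y_h)\mathbf D_2$, with diagonal factors satisfying $\|\mathbf D_1\|\|\mathbf D_2\|\le4e^{-2\eta b}$.

By (3), each of these $O(\log N)$ summands has growth at most $(NG)^{O(1)}e^{-\eta b}$. Their sizes add up to $O(\mu N)$, because $\sum_h h^{-1}\log 2h$ converges when $h$ runs over powers of two. ∎

### 4.4. The Low Frequencies

The matrix $\mathbf A_0$ involves only the rows of $\mathbf F_N$ indexed by $I_H$. Call this submatrix $\mathbf F_0$. A full FFT would be too expensive for our smaller bounds, so we split $\mathbf F_0$ as well.

**Lemma 12.** For each integer $1\le\lambda\le H$ there is a splitting $\mathbf F_0=\boldsymbol\Phi+\boldsymbol\Psi$, independent of the family, with the following properties.

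(a) $\|\boldsymbol\Phi\|\le3$, and $\boldsymbol\Phi$ has an $O(\log N)$-stable circuit of size $O(N\log2\lambda)$ and growth $N^{O(1)}$.

(b) $\boldsymbol\Psi$ has a circuit of size $O(\mu N)$ and growth at most $N^{O(1)}GH^{-\lambda}$.

*Proof.* Let $g(z)=((1+z+\dots+z^{H-1})/H)^\lambda$. Given $\mathbf x\in\mathbb C^N$, define $\tilde x_i=\sqrt H\,(g*\mathbf x)_{Hi}$ for $i<N/H$, where the convolution is cyclic. Summing over the $H$th roots of unity gives the aliasing formula:
$$(\mathbf F_{N/H}\tilde{\mathbf x})_k=\sum_{a=0}^{H-1}g(z_{k+aN/H})\,(\mathbf F_N\mathbf x)_{k+aN/H}.\tag{4}$$
For $k\in I_H$, define $(\boldsymbol\Phi\mathbf x)_k=(\mathbf F_{N/H}\tilde{\mathbf x})_k/g(z_k)$.

We have $|g(z_k)|^{1/\lambda}=|\sin(\pi kH/N)|/(H|\sin(\pi k/N)|)$. If $k\in I_H$, then $|\pi kH/N|\le\pi/(2H^2)$. Using $\sin\phi/\phi\ge1-\phi^2/6$, we get $|g(z_k)|\ge1-\lambda/(2H^4)\ge\frac12$.

Now replace $k$ by $k+aN/H$ with $0<a<H$. The numerator is unchanged, and it is at most $\pi/(2H^2)\le1/H$. The denominator is at least 1, since $k/N+a/H$ is at distance at least $1/(2H)$ from the integers. Hence $|g(z_{k+aN/H})|\le H^{-\lambda}$.

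By (4), $\boldsymbol\Psi=\mathbf F_0-\boldsymbol\Phi$ is $\mathbf F_N$ followed by a sparse matrix. The rows of that matrix have disjoint supports, and each has fewer than $H$ entries, all of modulus at most $2H^{-\lambda}$. This proves (b). It also gives $\|\boldsymbol\Psi\|\le2$, so $\|\boldsymbol\Phi\|\le3$.

To compute $\tilde{\mathbf x}$, write:
$$\tilde x_i=H^{-1/2}\sum_{a<H}\ \sum_{j<\lambda}(Hg_{a+Hj})\,x_{H(i-j)-a}.$$
For each $a$, the inner sum is a cyclic convolution of length $N/H$ with $\lambda$ nonnegative coefficients. These coefficients sum to 1, because $g(1)=1$ and $g$ vanishes at the other $H$th roots of unity. Different values of $a$ use disjoint inputs.

Let $\lambda'$ be the power of two in $[\lambda,2\lambda)$. Compute each run of $\lambda'$ outputs of a convolution from a window of $2\lambda'$ inputs, using two radix-2 FFTs. Every input lies in two windows, and the Fourier multipliers have modulus at most 1. This stage therefore has size $O(N\log2\lambda)$ and is $O(\log2\lambda)$-stable.

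The outer sum is a nonnegative matrix of norm 1, so its direct circuit is $O(\log N)$-stable. We finish with a radix-2 FFT of length $N/H$ and the division by $g(z_k)$. These last steps have size $O(N)$. The whole circuit has depth $O(\log N)$ and bounded weights, which proves (a). ∎

### 4.5. The Main Theorem

**Theorem 13 (Main theorem).** Fix $t\in(0,1)$. There is a constant $C$ such that, for every sufficiently large power of two $n$ and every $1\le p\le n^{1/15}$, we can write $\mathcal B_n^{(t)}=\mathbf S+\mathbf E$ with the following properties.

(a) $\mathbf S$ has an $O(\log^3n)$-stable circuit of size $O(n\log(2+p/\log n))$.

(b) For every $(\mu,G)$-family up to $n$, $\mathbf E$ has a circuit of size $O(\mu n+n\log(2+p/\log n))$ and growth at most $G^C2^{-p}$.

*Proof.* We split the transpose and then reverse all edges. Let $n_1$ be the power of two in $[\sqrt n,2\sqrt n)$. The first $n_1$ columns of $(\mathcal B_n^{(t)})^\top$ have a direct circuit of size $O(n)$, which is $O(\log n)$-stable by Lemma 4(b). We assign them to $\mathbf S^\top$.

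The other columns form the blocks $\mathbf L_N$, padded with zero rows, for $N=2n_1,4n_1,\dots,n$. Each block has $H\ge n^{1/14}/2$. Take $\lambda=\lceil C_1(1+p/\log n)\rceil$ for a constant $C_1$ chosen below. Then $\lambda\le H$ for large $n$. Regarding $\mathbf A_0$ as a matrix on $I_H\times I_H$, Lemmas 11 and 12 give:
$$\mathbf F_N^*\mathbf A\mathbf F_N=\boldsymbol\Phi^*\mathbf A_0\boldsymbol\Phi+\bigl[\boldsymbol\Phi^*\mathbf A_0\boldsymbol\Psi+\boldsymbol\Psi^*\mathbf A_0\mathbf F_0+\mathbf F_N^*\mathbf A_1\mathbf F_N\bigr].\tag{5}$$
Insert this in Lemma 9, noting that $\|\mathbf D^{(\rho)}_{N/2}\|\le2$. Assign the first term to $\mathbf S^\top$ and the bracket to $\mathbf E^\top$.

The first term has size $O(N\log2\lambda)$. By the norm and stability bounds in Lemmas 11(a) and 12(a), it has norm $O(\log N)$ and is $O(\log^2N)$-stable. Summing over the $O(\log n)$ blocks, and using $\sum N\le2n$, proves (a).

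In the bracket, we compute $\mathbf F_N$, $\mathbf F_N^*$ and $\mathbf F_0$ from the given family. The size is $O(\mu N+N\log2\lambda)$. Each of the three products contains $\boldsymbol\Psi$, $\boldsymbol\Psi^*$ or $\mathbf A_1$. The total growth is therefore at most:
$$(nG)^C\Bigl(e^{-\eta n^{1/14}}+(n^{1/14}/2)^{-\lambda}\Bigr),$$
where $C$ does not depend on $C_1$. For $C_1$ large enough and then $n$ large, this is at most $G^C2^{-p}$. ∎

Keeping $\mathbf E$ gives an exact algorithm, and dropping it gives an approximate one. In the results below, general $n$ is handled by taking a leading submatrix of the next power of two, and bounded $n$ by a direct circuit.

**Theorem 14.** Fix $t\in(0,1)$. If $n\ge2$ is a power of two and there is a $(\mu,G)$-family up to $n$ with $\log G\le n^{1/16}$, then $\mathcal B_n^{(t)}$ has an exact $O(\log^3n)$-stable circuit of size:
$$O\bigl(\mu n+n\log(2+\log G/\log n)\bigr).$$
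In particular, for every $n\ge2$ it has an exact $O(\log^3n)$-stable circuit of size $O(n\log n)$.

*Proof.* Take $p=\max(1,C\log G)$ in Theorem 13. The circuit for $\mathbf E$ then has growth at most 1, so it is 1-stable by Lemma 4(a). Add it to the circuit for $\mathbf S$. For the last claim, use the radix-2 family. ∎

With $t=1/2$, this answers the question of [1] for normwise stability. One circuit serves at every working precision, and no step needs extra digits.

**Theorem 15.** Fix $t\in(0,1)$. For all $n\ge2$ and $p\ge1$, some matrix $\mathbf S$ with $\|\mathcal B_n^{(t)}-\mathbf S\|\le2^{-p}$ has an $O(\log^3n)$-stable circuit of size $O(n\log(2+p/\log n))$.

*Proof.* If $p>n^{1/16}$, use the $O(n\log n)$ circuit of Theorem 14. Otherwise apply Theorem 13 to the radix-2 family, with $p+C\log G=p+O(\log n)$ in place of $p$. Lemma 4(a) gives $\|\mathbf E\|\le2^{-p}$. ∎

For $p=O(\log n)$ the size is $O(n)$, and this is optimal. Indeed, $\mathcal B_n^{(t)}$ fixes the all-ones vector, so any $\mathbf S$ within $1/2$ of it has at least $3n/4$ nonzero rows.

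### 4.6. Exact Algorithms Below $n\log n$

Theorem 14 asks so little of the Fourier circuits that a doubly exponential bound on their weights is enough, provided we use them only at small lengths.

**Theorem 16.** Fix $t\in(0,1)$. For $n\ge4$, the matrix $\mathcal B_n^{(t)}$ has an exact $O(\log^3n)$-stable circuit of size $O(n\log n/\sqrt{\log\log n})$.

*Proof.* Let $n$ be a large power of two, and let $m_0$ be the largest power of two not exceeding $(\log n)^{1/3}$. Let $2\le m\le m_0$ be a power of two. Taking direct circuits for the factors in Theorem 6 gives a circuit for $\sqrt m\,\mathbf F_m$ of size $s=O(m\sqrt{\log m})$, where $s\ge m$.

Keep its graph, and regard its weights and one further number $\zeta$ as unknowns subject to:
$$\zeta^{m/2}=-1,\qquad \sum_{\pi:\,j\to k}w(\pi)=\zeta^{\,jk\bmod m}\quad(0\le j,k<m).$$
This system has a solution. Separate real and imaginary parts and add the squares of the equations. The result is one integer polynomial in $2s+2$ variables, of degree at most $2s$, with coefficients of $O(s)$ bits. By Theorem 7 there is a solution whose weights have modulus at most $2^{s^{O(s)}}$.

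In any solution $\zeta$ is a primitive $m$th root of unity. Permuting and rescaling the outputs therefore gives a circuit for $\mathbf F_m$. It has at most $2^s$ input-output paths. Hence all these circuits have growth at most some $\Gamma_0$ with $\log\log\Gamma_0=O(m_0\log^{3/2}m_0)=O(\sqrt{\log n})$.

The mixed-radix Cooley–Tukey factorization writes any transform of power-of-two length at most $n$ as $O(\log n/\log m_0)$ stages. Each stage consists of permutations, a unitary diagonal matrix, and a direct sum of transforms of length at most $m_0$. This gives a family with:
$$\mu=O\Bigl(\frac{\log n}{\sqrt{\log m_0}}\Bigr),\qquad G\le(n\Gamma_0)^{O(\log n)}.$$
Thus $\log G\le2^{O(\sqrt{\log n})}$. Theorem 14 applies and gives size $O(\mu n+n\sqrt{\log n})$. ∎

## 5. A Lower Bound for Componentwise Stability

We now ask for the kind of error bound that De Casteljau's algorithm satisfies. In this section the weights and the number of edges leaving a vertex are unrestricted.

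**Definition 17.** A circuit is *componentwise $\varepsilon$-accurate* for a matrix $\mathbf T$ if, for some $u>0$, every $u$-rounding satisfies $|\hat{\mathbf M}-\mathbf T|\le\varepsilon|\mathbf T|$ entrywise. Equivalently, $|\hat{\mathbf M}\mathbf x-\mathbf T\mathbf x|\le\varepsilon|\mathbf T||\mathbf x|$ for all $\mathbf x$.

We first show that the square blocks just below the diagonal keep full rank under small relative perturbations.

**Lemma 18.** Consider the block of $\mathbf P_n$ with rows in $[a+m,a+2m)$ and columns in $[a,a+m)$. It is nonsingular, and it remains so if each entry is changed by a relative amount of at most $2^{-5m}$.

*Proof.* Both properties are unchanged by nonsingular row and column scalings. Every such block is a scaling of $(1/(m+i-j)!)_{i,j<m}$. We may therefore take $a=0$, so that the block is $\mathbf Z=(\binom{m+i}{j})_{i,j<m}$.

Vandermonde's identity gives $\mathbf Z=\mathbf P_m\mathbf V$, where $\mathbf V$ is the upper triangular Toeplitz matrix with symbol $(1+z)^m$. We have:
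$$\|\mathbf Z\|_\infty<4^m,\qquad\|\mathbf P_m^{-1}\|_\infty<2^m,\qquad\|\mathbf V^{-1}\|_\infty=\sum_{j<m}\binom{m+j-1}j=\binom{2m-1}{m-1}<4^m.$$
A perturbation $\boldsymbol\Delta$ of the stated size thus satisfies $\|\mathbf Z^{-1}\boldsymbol\Delta\|_\infty<1$. ∎

**Theorem 19.** Let $\mathbf T$ be $\mathbf D_1\mathbf P_n\mathbf D_2$ or its transpose, where $\mathbf D_1$ and $\mathbf D_2$ are nonsingular diagonal matrices.

(a) Suppose a circuit computes $\mathbf T$ exactly and is componentwise $\varepsilon$-accurate for $\mathbf T$, for some finite $\varepsilon$. Then it has at least $\frac12n\log n-3n$ additions, and at least $\frac12n\log n$ if $n$ is a power of two.

(b) For $p\ge1$, any circuit that is componentwise $2^{-p}$-accurate for $\mathbf T$ has at least $\frac12n\log\min(n,p)-3n$ additions.

*Proof.* Suppose that $\mathbf T$ is lower triangular. Delete the edges of weight zero and the vertices that no input reaches.

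For $j>i$, the hypothesis forces:
$$\hat{\mathbf M}_{ij}=\sum_{\pi:\,j\to i}w(\pi)\prod_{e\in\pi}(1+\delta_e)=0$$
for all sufficiently small $\delta_e$. Distinct paths give distinct monomials in the variables $1+\delta_e$. Hence there is no path from input $j$ to output $i$.

Let $\theta(v)$ be the largest index of an input that reaches the vertex $v$. Input $j$ has $\theta=j$. Output $i$ has $\theta=i$, by the previous paragraph and because $\mathbf M_{ii}\ne0$. The function $\theta$ never decreases along an edge. Call an edge *rising* if $\theta$ increases along it. At a vertex other than an input, $\theta$ is the maximum of its values at the predecessors. So every rising edge enters an addition, and no addition has two rising edges entering it. It is enough to count rising edges.

Let $m$ be a power of two and $a$ a multiple of $2m$, with $a+2m\le n$. Let $\mathcal E_{a,m}$ be the set of edges $v\to v'$ with:
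$$a\le\theta(v)<a+m\le\theta(v')<a+2m.$$
These sets are pairwise disjoint, since $[a,a+2m)$ is the smallest dyadic interval containing both $\theta(v)$ and $\theta(v')$.

Every path from an input in $[a,a+m)$ to an output in $[a+m,a+2m)$ uses exactly one edge of $\mathcal E_{a,m}$. The paths through a given edge contribute a matrix of rank at most one. Hence $|\mathcal E_{a,m}|$ is at least the rank of the corresponding block of $\mathbf M$. By Lemma 18, that rank is $m$ for every $m$ in case (a), and for $m\le p/5$ in case (b).

Each admissible $m\le n/2$ therefore contributes $m\lfloor n/(2m)\rfloor\ge n/2-m$ rising edges. The contribution is $n/2$ when $n$ is a power of two. The admissible values of $m$ sum to at most $n$. There are $\lfloor\log n\rfloor$ of them in case (a), and at least $\log\min(n,p)-\log5$ in case (b). This gives the stated bounds.

For the transpose, let $\theta(v)$ be the smallest index of an input that reaches $v$, and use the transposed blocks. ∎

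The theorem covers $\mathbf P_n$, $\mathbf Q_n$, every $\mathcal B_n^{(t)}$, and all their inverses and transposes. Together with Theorem 16, it shows that componentwise stable exact circuits for $\mathbf Q_n$ are larger than the best normwise stable ones by an unbounded factor. At accuracy $n^{-c}$, for fixed $c>0$, Theorem 15 gives a separation between $O(n)$ and $\Omega(n\log\log n)$ which does not depend on Theorems 6 and 7.

## 6. Other Pascal Matrices and Bézier Subdivision

Theorems 14–16 also hold for $\mathbf Q^\top$, by reversing edges, and for $\mathbf Q\mathbf Q^\top$, by composition. The remaining triangular matrices of [1] are scalings of Bernstein matrices:
$$\mathbf P=\mathbf D^{(2)}\mathbf Q,\qquad\mathbf P^{-1}=\mathbf W\mathbf D^{(2)}\mathbf Q\mathbf W,\qquad\mathbf Q^{-1}=\mathbf W\mathbf D^{(3)}\mathcal B^{(2/3)}\mathbf W.$$
Each thus has an exact circuit of the size given in Theorem 16. The error in output $i$ is $O(u\log^3n)\|\mathbf x\|$ times the absolute sum of row $i$. That sum is $2^i$ for $\mathbf P^{\pm1}$ and $3^i$ for $\mathbf Q^{-1}$.

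Consider a Bézier curve in $\mathbb R^d$ with $n$ control points. Multiplying them by $\mathcal B_n^{(t)}$ gives the control points of its restriction to $[0,t]$. The restriction to $[t,1]$ is obtained by reversing their order and using $1-t$. For fixed $t$, subdivision can therefore be done exactly and normwise stably in $O(dn\log n/\sqrt{\log\log n})$ operations. It can be done to normwise accuracy $n^{-c}$, for fixed $c$, in $O(dn)$ operations.

## 7. Conclusion

For linear circuits, the $O(n\log^2n)$ bound of [1] can be lowered to $o(n\log n)$ while keeping both exactness and normwise stability. At inverse polynomial accuracy it can be lowered to the optimal $O(n)$. An exact, componentwise stable circuit needs about $\frac12n\log_2n$ additions at least.

These results are asymptotic. The constants in Section 4 are large, and we have not implemented the circuits. Three questions are not settled here:

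- Theorem 14 would give size $O(n\sqrt{\log n})$ if the circuits of Theorem 6 could be chosen with $\log\log G=O(\sqrt{\log n})$. We have not proved such a bound on their growth.
- We have not shown that the bound of Theorem 19 is attained. It also does not apply to algorithms that branch on the data.
- Our constants depend on $t$, and we have not bounded the cost of preparing the weights.

## References

1. S. F. Potter and R. Duraiswami, *Fast and stable Pascal matrix algorithms*, arXiv:1711.08453, 2017.
2. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
3. A. V. Aho, K. Steiglitz and J. D. Ullman, *Evaluating polynomials at fixed sets of points*, SIAM J. Comput. 4, 1975.
4. P. Woźny and F. Chudy, *Fast subdivision of Bézier curves*, arXiv:2509.15691, 2025.
5. A. Kobel and M. Sagraloff, *Fast approximate polynomial multipoint evaluation and applications*, arXiv:1304.8069, 2013.
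6. L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys. 73, 1987.
7. V. Y. Pan, *Transformations of matrix structures work again*, arXiv:1303.0353, 2013.
8. A. Dutt and V. Rokhlin, *Fast Fourier transforms for nonequispaced data*, SIAM J. Sci. Comput. 14, 1993.
9. L. Bluestein, *A linear filtering approach to the computation of discrete Fourier transform*, IEEE Trans. Audio Electroacoust. 18, 1970.
10. V. Y. Pan, *Structured Matrices and Polynomials*, Birkhäuser, 2001.
11. E. Hogenauer, *An economical class of digital filters for decimation and interpolation*, IEEE Trans. Acoust. Speech Signal Process. 29, 1981.
12. OpenAI, *Finite tensor savings and exact Fourier circuits* and *An explicit power saving for the exact discrete Fourier transform*, preprints, github.com/openai/math, 2026.
13. L. Ye, *Depth–size tradeoffs for the Walsh–Hadamard transform*, arXiv:2612.27217, 2026.
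14. S. Basu and M.-F. Roy, *Bounding the radii of balls meeting every connected component of semi-algebraic sets*, J. Symbolic Comput. 45, 2010.
15. W. Miller, *Computational complexity and numerical stability*, SIAM J. Comput. 4, 1975.
16. M. Pătraşcu and E. D. Demaine, *Logarithmic lower bounds in the cell-probe model*, SIAM J. Comput. 35, 2006.
17. R. Clifford and M. Jalsenius, *Tight cell-probe bounds for online integer multiplication and convolution*, arXiv:1101.0768, 2011.
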